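# Global On-Policy Data-Driven LQR: A Model-Free Design for Controllable Plants and Exact Solvability Conditions for Compact Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robustly stable on-policy linear quadratic regulator (LQR) problem of Borghesi, Bosso and Notarstefano. It asks for a locally Lipschitz state-feedback controller that asymptotically stabilizes a compact set on which the applied policy is optimal. Their main theorem is semiglobal and needs a known input matrix, matched uncertainty, a known convex set of controllable models, and separated gains. We give one explicit controller, depending only on the dimensions and the cost, that solves the problem globally and with local exponential stability for every controllable plant with detectable cost, for all positive gains. We then consider compact families of stabilizable plants with detectable cost. One controller solves the problem globally on such a family if and only if the Markov parameters determine the optimal gain within the family. Local exponential stability can be added if and only if this dependence is Lipschitz at each plant. Finally, for a positive definite state weight, a controller that globally solves the problem for all controllable plants has no compact asymptotically stable set for any stabilizable but uncontrollable plant with nonzero input matrix.

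## I. Introduction

A controller that learns while it runs forms one dynamical system with the plant, and convergence of the learned gain says little about the robustness of that system. Borghesi, Bosso and Notarstefano [1] therefore require the whole loop to have a compact asymptotically stable set on which the policy is optimal. Such stability survives small perturbations in a semiglobal practical sense [2, Ch. 7].

Their formulation leaves the prior knowledge of the plant unspecified, and their algorithm, MR-ARL, treats one structured case. This article removes that structure and determines, for compact uncertainty sets, exactly what must be known. Table I compares the results. A global statement is also given in [1, Thm. 1], under the same structural assumptions, when a Riccati equation is solved exactly at every instant.

**Table I. Assumptions and guarantees**

| | [1, Thm. 2] | Theorem 1 | Theorems 2 and 3 |
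|---|---|---|---|
| Plant | controllable, observable cost | controllable, detectable cost | stabilizable, detectable cost |
| Prior knowledge | $B$, a convex set for $A$, matching | dimensions only | a compact family |
| Gains | one small, one large | any positive | any positive |
| Guarantee | semiglobal | global, locally exponential | global; optimal gain learned whenever any controller can learn it globally |

*On-Policy Data-Driven LQR.* The discrete-time scheme of [3] certifies the learning loop starting from a stabilizing gain. Fisher and Annaswamy [4] need no such gain and allow an uncertain input matrix, but assume matched uncertainty in known convex sets. Glushchenko and Lastochkin [5] obtain exponential convergence to a neighborhood of the optimal gain, with initialized filters and an excitation hypothesis on closed-loop signals. Liu et al. [6] attain the optimal ergodic cost for every stabilizable stochastic plant with detectable cost by identifying only its reachable part; see [7] for discrete time. These almost sure results do not assert Lyapunov stability of the learning loop. Theorem 4 shows that this stronger property is unattainable on so large a class.

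*Excitation in Adaptive Control.* Holding the controller parameters constant over intervals to preserve excitation is a classical device [8]–[10]. We use it too. We need a quantitative version that holds for destabilizing gains of any size, uncontrollable plants, and arbitrary filter states.

*Identifiability of the Optimal Gain.* Data informativity [11] describes when a batch of data determines the LQR gain, and [12] studies experiment design under prior knowledge. The controller identifiability of [13] concerns parameter directions that are invisible under the optimal feedback, and it governs local regret rates. The necessity of our first condition is an indistinguishability argument of the same kind. The main work here is its sufficiency for a globally stable Lipschitz loop, and the converse results that come from stability itself.

*Article Contribution.* We provide **(i)** a global solution for all controllable plants with detectable cost, **(ii)** necessary and sufficient conditions for global and for exponential solvability on compact families, and **(iii)** an obstruction to extending (i) to uncontrollable plants. To our knowledge these results are new. Our controller differs from MR-ARL, and we make no new claim about that algorithm.

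Section II states the problem, Section III the design, and Section IV the results. Section V contains the analysis, with the lemmas proved in the Appendix. Section VI gives an example.

*Notation.* We use the Frobenius norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. The distance to a set $\mathcal S$ is $|\cdot|_{\mathcal S}$, and $[r]_+=\max\{r,0\}$. The cone of symmetric positive semidefinite $n\times n$ matrices is $\mathbf S_0^n$. UGAS and ULES mean uniformly globally asymptotically stable and uniformly locally exponentially stable. All stability notions include forward completeness.

## II. Preliminaries and Problem Setup

### A. Linear Quadratic Regulation

Fix $Q=Q^\top\ge0$ and $R=R^\top>0$, and consider

$$\dot x=Ax+Bu,\qquad J=\int_0^\infty (x^\top Qx+u^\top Ru)\,dt, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Call the plant $\theta=[A\ B]$ *admissible* if $(A,B)$ is stabilizable and $(\sqrt Q,A)$ is detectable. Let

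$$\mathcal R(P,\theta)=A^\top P+PA-PBR^{-1}B^\top P+Q.$$

We use the following classical facts for admissible $\theta$ [14], [15].

- The equation $\mathcal R(P,\theta)=0$ has a unique solution $P^\star\in\mathbf S_0^n$.
- With $K^\star(\theta)=-R^{-1}B^\top P^\star$, the unique optimal input is $u=K^\star x$, and $A_\star=A+BK^\star$ is Hurwitz.
- Every solution of $\dot P=\mathcal R(P,\theta)$ starting in $\mathbf S_0^n$ converges to $P^\star$.

The derivative of $\mathcal R$ at $P^\star$ is the Hurwitz operator $X\mapsto A_\star^\top X+XA_\star$. Hence $P^\star$ is UGAS and ULES on $\mathbf S_0^n$. By the implicit function theorem, $K^\star$ is smooth on the open set of admissible plants.

### B. Robustly Stable On-Policy LQR on a Family of Plants

As in [1], a controller and its dither generator have the form

$$\dot z=\varphi(x,z,d),\quad u=\pi(x,z,d),\quad \dot w=S(w),\quad d=H(w). \tag{2}$$

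All maps are locally Lipschitz, $z$ lies in a closed set $\mathcal Z\subset\mathbb R^\ell$, and $w$ lies in a compact forward invariant set $\mathcal W$. The closed-loop state is $p=(w,x,z)$. The learning set is

$$\mathcal L(\theta)=\{z\in\mathcal Z:\pi(x,z,0)=K^\star(\theta)x\ \text{ for all }x\}.$$

**Definition 1.** Controller (2) *solves the problem at* $\theta$ if the closed loop has a nonempty compact asymptotically stable set $\mathcal A\subset\mathcal W\times\mathbb R^n\times\mathcal L(\theta)$ [1, Def. 1]. It does so *globally* if $\mathcal A$ is UGAS, and *exponentially* if $\mathcal A$ is UGAS and ULES. A family $\Sigma$ of admissible plants is *solvable* (resp. *exponentially solvable*) if one controller solves the problem globally (resp. exponentially) at every $\theta\in\Sigma$.

Collect the Markov parameters in

$$\Gamma(\theta)=[B\ \ AB\ \cdots\ A^nB],$$

and write $\theta'\sim\theta$ when $\Gamma(\theta')=\Gamma(\theta)$. Let $\mathcal X_\theta$ be the reachable subspace of $\theta$, and let $\Pi$ be the orthogonal projector onto $\mathcal X_\theta\times\mathbb R^m$. We consider two conditions at a plant $\theta\in\Sigma$.

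- **(C1)** If $\theta'\in\Sigma$ and $\theta'\sim\theta$, then $K^\star(\theta')=K^\star(\theta)$.
- **(C2)** For some $L\ge1$, $\ |K^\star(\theta')-K^\star(\theta)|\le L|\Gamma(\theta')-\Gamma(\theta)|$ for all $\theta'\in\Sigma$.

## III. Rate-Limited Actor-Critic Learning

The dither is $d=(\sigma,v)$. The *probe* $v\in\mathbb R^m$ has entries

$$v_i(t)=\sum_{l=1}^{r}\alpha_{il}\sin(\omega_{il}t+\phi_{il}),\qquad 2r\ge n+1,$$

with nonzero amplitudes and pairwise distinct positive frequencies. The *gate* is $\sigma(t)=\sigma_0(t+\phi_0)$. Here $\sigma_0:\mathbb R\to[0,1]$ is Lipschitz, $T$-periodic, not identically zero, and zero on some interval of length $\tau\in(0,T)$.

Harmonic oscillators generate $d$, and $\mathcal W$ is the torus of all phases. The amplitudes and the ratio $\tau/T$ may be arbitrarily small.

**Algorithm 1.** Choose $\lambda,\gamma,\mu>0$. Initial conditions are arbitrary, with $M\in\mathbf S_0^{n+m}$.

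*Filters*, where $\xi_x$ denotes the first $n$ entries of $\xi\in\mathbb R^{n+m}$:

$$\dot\xi=-\lambda\xi+\begin{bmatrix}x\\u\end{bmatrix},\quad y=x-\lambda\xi_x,\quad \dot M=-\lambda M+\xi\xi^\top,\quad \dot N=-\lambda N+y\xi^\top. \tag{3}$$

*Identifier* for $\hat\theta=[\hat A\ \hat B]$, where $\operatorname{Proj}_\rho$ projects onto the ball of radius $\rho\in(0,\infty]$ centered at zero:

$$\dot{\hat\theta}=\gamma(1+|K|^2)^{n+1}(N-\hat\theta M)-\gamma(\hat\theta-\operatorname{Proj}_\rho\hat\theta). \tag{4}$$

*Actor*:

$$\dot K=\mu\sigma\frac{F}{1+|F|},\qquad u=Kx+v. \tag{5}$$

The radius $\rho$ and the direction $F$ come from one of the two critics below. In both cases $\mathcal L(\theta)=\{z:K=K^\star(\theta)\}$.

The filters $M,N$ are Kreisselmeier's [16], and the last term of (4) is a form of switching leakage [17]. The weight in (4) compensates for the worst-case loss of excitation at gain $K$. The rate limit in (5) keeps this weight polynomial in time, so that it cannot overcome the exponential decay of initialization errors. As a result, identification succeeds whatever the critic does.

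### A. Critic Without Prior Knowledge

Set $\rho=\infty$, choose $g>0$, and use value iteration as in [1], [18]:

$$\dot{\hat P}=g\,\mathcal R(\hat P,\hat\theta),\quad \hat P\in\mathbf S_0^n,\qquad F=-R^{-1}\hat B^\top\hat P-K. \tag{6}$$

The estimate $\hat\theta$ may pass through unstabilizable models.

### B. Critic for a Compact Family

Let $\Sigma$ be a nonempty compact family of admissible plants, and choose a finite $\rho>\max_{\theta\in\Sigma}|\theta|$. For $\nu\in\mathbb R^{m\times n}$ with $|\nu|=1$, define

$$h(G,K,\nu)=\min_{\theta'\in\Sigma}\Big\{|G-\Gamma(\theta')|+\big[\langle\nu,K-K^\star(\theta')\rangle\big]_+\Big\}.$$

With $d\nu$ the uniform probability measure on the unit sphere, set

$$F_\Sigma(G,K)=-\int h(G,K,\nu)\,\nu\,d\nu,\qquad F=F_\Sigma(\Gamma(\hat\theta),K). \tag{7}$$

The map $F_\Sigma$ is 1-Lipschitz in each argument, even if the optimal gain is a non-Lipschitz or multivalued function of $\Gamma$. The minimum is modeled on McShane's Lipschitz extension, and the spherical average on the Steiner point of a convex body.

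## IV. Main Result

Fix an admissible $\theta$. Along each complete trajectory of the exosystem, consider $\dot x=A_\star x+Bv$, $u=K^\star x+v$, together with (3). This cascade of stable systems has exactly one solution bounded on $\mathbb R$. Denote its values by $x_\star(w),u_\star(w),\xi_\star(w),M_\star(w),N_\star(w)$. The convolution formulas show that they are linear or quadratic in $w$.

Define the convex sets

$$\mathcal C=\{\theta':|\theta'|\le\rho,\ (\theta'-\theta)\Pi=0\},\qquad \Phi=\operatorname{conv}\{K^\star(\theta'):\theta'\in\Sigma,\ \theta'\sim\theta\}.$$

Critic (6) is used only with controllable $\theta$. In that case $\mathcal C=\{\theta\}$, and we put $\Phi=\{K^\star(\theta)\}$. For either critic, the set

$$\mathcal A_\theta=\{p:(x,\xi,M,N)=(x_\star,\xi_\star,M_\star,N_\star)(w),\ \hat\theta\in\mathcal C,\ K\in\Phi\}$$

is compact, where for critic (6) we also require $\hat P=P^\star$.

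### A. Stability Results

**Theorem 1.** Fix any $\lambda,\gamma,\mu,g>0$ and any dither of Section III. For every controllable admissible $\theta$, Algorithm 1 with critic (6) makes $\mathcal A_\theta$ UGAS and ULES. Thus the family of all controllable admissible plants is exponentially solvable.

This covers every plant allowed in [1, Thm. 2].

**Theorem 2.** Let $\Sigma$ be a compact family of admissible plants. Fix any $\lambda,\gamma,\mu>0$ and any dither of Section III. For every $\theta\in\Sigma$, Algorithm 1 with critic (7) has the following properties.

1. $\mathcal A_\theta$ is UGAS, and $u=K^\star(\theta)x+v$ on $\mathcal A_\theta$.
2. If (C1) holds at $\theta$, then $K=K^\star(\theta)$ on $\mathcal A_\theta$.
3. If (C2) holds at $\theta$, then $\mathcal A_\theta$ is also ULES. This is always the case when $\theta$ is controllable.

### B. Exact Solvability Conditions

The next two results concern all controllers (2), of any dimension and with any dither.

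**Theorem 3.** A compact family $\Sigma$ of admissible plants is

1. solvable if and only if (C1) holds at every $\theta\in\Sigma$;
2. exponentially solvable if and only if (C2) holds at every $\theta\in\Sigma$.

Condition (C1) is also necessary for noncompact families. It remains necessary if global attraction is weakened to the requirement that all domains of attraction share a point with $x=0$.

**Theorem 4.** Let $Q>0$.

1. An open family of admissible plants, all with $B\neq0$, is solvable if and only if all its members are controllable.
2. Suppose a controller solves the problem globally at every controllable plant. Then its closed loop with any stabilizable, uncontrollable plant with $B\ne0$ has no nonempty compact asymptotically stable set.

## V. Algorithm Analysis

For the analysis of Algorithm 1, fix $\theta$ as in Theorem 1 or 2 and a compact set $\mathcal K$ of initial conditions. Put $\delta=|p(0)|_{\mathcal A_\theta}$. The positive constants $a,c,C$ may change from line to line. They may depend on $\theta$, the design and $\mathcal K$, but not on $t$ or on $p(0)\in\mathcal K$.

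### A. Error Dynamics and Forward Completeness

**Lemma 1.** For $\theta'$ in any fixed bounded set,

$$c|(\theta'-\theta)\Pi|\le|\Gamma(\theta')-\Gamma(\theta)|\le C|(\theta'-\theta)\Pi|.$$

If $\theta'\sim\theta$, the two plants have the same reachable subspace and the same response to every input from every $x(0)\in\mathcal X_\theta$. If both are also admissible, their optimal gains agree on $\mathcal X_\theta$.

All solutions are forward complete. Indeed, $|\dot K|\le\mu$. Given $K$, the equations for $x,\xi,M,N,\hat\theta$, taken in this order, each grow at most linearly in their own state. The matrix $M$ stays positive semidefinite. So does $\hat P$, because (6) reads

$$\dot{\hat P}=g(E^\top\hat P+\hat PE+Q),\qquad E=\hat A-\tfrac12\hat BR^{-1}\hat B^\top\hat P.$$

Finally, $\frac{d}{dt}\operatorname{tr}\hat P\le g(2|\hat A|\operatorname{tr}\hat P+\operatorname{tr}Q)$.

By (1) and (3), the error $\epsilon=y-\theta\xi$ satisfies $\dot\epsilon=-\lambda\epsilon$. It therefore vanishes in steady state. Since $x_\star\in\mathcal X_\theta$, we have

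$$\xi_\star=\Pi\xi_\star,\qquad N_\star=\theta M_\star=\theta'M_\star\quad\text{for all }\theta'\in\mathcal C.$$

Let $x_\perp$ be the component of $x$ orthogonal to $\mathcal X_\theta$. By stabilizability, it obeys an autonomous exponentially stable linear equation. The signal $(I-\Pi)\xi$ is a stable filtering of $(x_\perp,0)$. Moreover, for $\theta'\in\mathcal C$,

$$y-\theta'\xi=\epsilon-(\theta'-\theta)(I-\Pi)\xi.$$

These errors and $N-\theta'M$ are linear in $p$ and vanish on $\mathcal A_\theta$. Hence, for some $a_0\in(0,\lambda/2)$ and uniformly in $\theta'\in\mathcal C$,

$$|x_\perp(t)|+|y(t)-\theta'\xi(t)|\le C\delta e^{-a_0t},\qquad |N(0)-\theta'M(0)|\le C\delta. \tag{8}$$

### B. Exponential Identification

**Lemma 2.** There is $c>0$, depending only on $\theta$, $\lambda$ and the dither parameters, with the following property. If $K$ is constant on an interval $\mathcal I$ of length $\tau$, then for every row vector $\eta$,

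$$\int_{\mathcal I}|\eta\xi|^2\,dt\ge \frac{c\,|\eta\Pi|^2}{(1+|K|^2)^{n+1}}.$$

**Lemma 3.** For all $\hat\theta$, $\ |\hat\theta|_{\mathcal C}\le C\big(|(\hat\theta-\theta)\Pi|+[|\hat\theta|-\rho]_+\big)$.

**Proposition 1.** $\ |\hat\theta(t)|_{\mathcal C}+|\Gamma(\hat\theta(t))-\Gamma(\theta)|\le C\delta e^{-at}$.

*Proof.* Let $V=|\hat\theta|_{\mathcal C}^2$. Fix $t$, let $\theta'$ be the projection of $\hat\theta(t)$ onto $\mathcal C$, and put $Z=\hat\theta(t)-\theta'$. Then $\dot V=2\langle Z,\dot{\hat\theta}\rangle$. With $\epsilon'(s)=y(s)-\theta'\xi(s)$, the filters give

$$N(t)-\hat\theta(t)M(t)=e^{-\lambda t}\big(N(0)-\theta'M(0)-ZM(0)\big)+\int_0^te^{-\lambda(t-s)}\big(\epsilon'(s)-Z\xi(s)\big)\xi(s)^\top ds.$$

From $M(0)\ge0$, Young's inequality and (8),

$$2\langle Z,N-\hat\theta M\rangle\le Ce^{-2a_0t}(\delta^2+V)-\int_0^te^{-\lambda(t-s)}|Z\xi(s)|^2ds. \tag{9}$$

The rate limit gives $(1+|K(t)|^2)^{n+1}\le C(1+t)^{2n+2}\le Ce^{a_0t}$.

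For $t\ge2T$, the interval $[t-2T,t]$ contains an interval of length $\tau$ on which $\sigma=0$. There the gain is constant and within $2\mu T$ of $K(t)$. Applying Lemma 2 to each row of $Z$ yields

$$(1+|K(t)|^2)^{n+1}\int_0^te^{-\lambda(t-s)}|Z\xi(s)|^2ds\ge c|Z\Pi|^2=c|(\hat\theta-\theta)\Pi|^2.$$

Since $|\theta'|\le\rho$, we also have $\langle Z,\hat\theta-\operatorname{Proj}_\rho\hat\theta\rangle\ge[|\hat\theta|-\rho]_+^2$. Combining these bounds with (4), (9) and Lemma 3 gives

$$\dot V\le\big(-c\,\mathbf 1_{\{t\ge2T\}}+Ce^{-a_0t}\big)V+C\delta^2e^{-a_0t}.$$

As $V(0)\le\delta^2$, Gronwall's inequality proves the bound on $|\hat\theta|_{\mathcal C}$. The other bound follows because $\Gamma$ is polynomial and equals $\Gamma(\theta)$ on $\mathcal C$. ∎

This proof uses no bound on $x$ and no property of $F$.

### C. Convergence to the Optimal Policy

**Lemma 4.** For $\theta\in\Sigma$, let $F_0(K)=F_\Sigma(\Gamma(\theta),K)$, and let $K'$ be the projection of $K$ onto $\Phi$. Then

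$$\langle K-K',F_0(K)\rangle<0\quad\text{for }K\notin\Phi. \tag{10}$$

Under (C2) at $\theta$, we have $\Phi=\{K^\star\}$ and

$$\langle K-K^\star,F_0(K)\rangle\le-c|K-K^\star|^2. \tag{11}$$

The next lemma is a standard perturbation estimate.

**Lemma 5.** Let a compact set $\mathcal S$ be UGAS for $\dot\zeta=f(t,\zeta)$ on a closed state set, with $f$ continuous and locally Lipschitz in $\zeta$ uniformly in $t$. Consider solutions of $\dot\zeta=f(t+t_0,\zeta)+\Delta(t)$ that stay in a fixed compact subset, where $|\Delta(t)|\le C\delta e^{-at}$ and $\delta$ ranges over a bounded set. Then $|\zeta(t)|_{\mathcal S}\to0$ uniformly over these solutions and over $t_0$. If $\mathcal S$ is also ULES, then

$$|\zeta(t)|_{\mathcal S}\le C'(|\zeta(0)|_{\mathcal S}+\delta)e^{-a't}\quad\text{for some }C',a'>0.$$

### D. A Constraint on Every Controller

**Lemma 6.** Consider any controller (2) whose closed loop with an admissible $\theta$ has a nonempty compact asymptotically stable set $\mathcal A$. Suppose it solves the problem globally at plants $\theta_k\to\theta'$, where $\theta'$ is admissible and $\theta'\sim\theta$. Then there are points $p_k\in\mathcal W\times\mathbb R^n\times\mathcal L(\theta_k)$ with $|p_k|_{\mathcal A}\to0$. If $\mathcal A$ is ULES, then $|p_k|_{\mathcal A}\le C|\Gamma(\theta_k)-\Gamma(\theta)|$ for large $k$.

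The plants $\theta_k$ need not be close to $\theta$.

### E. Proof of the Main Results

#### 1) Proof of Theorems 1 and 2

Call a signal *vanishing* if it is bounded by $C\delta$ and tends to zero uniformly over $p(0)\in\mathcal K$. Call it *exponentially vanishing* if it is bounded by $C\delta e^{-at}$. Since $\mathcal K$ is arbitrary, UGAS follows if $|p|_{\mathcal A_\theta}$ is vanishing, and ULES follows if it is exponentially vanishing.

*Critic.* We first show that $F-F_0(K)$ is exponentially vanishing. For critic (7), this follows from Proposition 1 and the Lipschitz property of $F_\Sigma$.

For critic (6), define $F_0(K)=K^\star-K$, which satisfies (10) and (11). Proposition 1 gives $|\hat\theta-\theta|\le C\delta e^{-at}$. With $\hat A_\star=\hat A+\hat BK^\star$, completing the square gives

$$\mathcal R(\hat P,\hat\theta)\le\hat A_\star^\top\hat P+\hat P\hat A_\star+Q+K^{\star\top}RK^\star.$$

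Let $Y>0$ solve $A_\star Y+YA_\star^\top=-I$. Then

$$\tfrac{d}{dt}\operatorname{tr}(Y\hat P)\le(-c+Ce^{-at})\operatorname{tr}(Y\hat P)+C,$$

so $\hat P$ is uniformly bounded. It therefore solves $\dot{\hat P}=g\mathcal R(\hat P,\theta)$ up to an exponentially vanishing term. By Lemma 5, $\hat P-P^\star$ is exponentially vanishing, and so is $F-F_0(K)$.

*Actor.* The map $F\mapsto F/(1+|F|)$ is 1-Lipschitz. Hence

$$\dot K=\mu\sigma\frac{F_0(K)}{1+|F_0(K)|}+\Delta,\qquad|\Delta(t)|\le C\delta e^{-at}. \tag{12}$$

By (10), $|K(t)|_\Phi\le\delta+\int_0^t|\Delta|\le C\delta$.

For $\Delta=0$, system (12) is autonomous in the time variable $\int_0^t\sigma$. This variable grows linearly, uniformly in the phase. Thus (10) makes $\Phi$ UGAS for the unperturbed system, and (11) makes it ULES. By Lemma 5, $|K|_\Phi$ is vanishing, and it is exponentially vanishing under (11).

*Plant and filters.* Let $K'$ be the projection of $K$ onto $\Phi$. By Lemma 1, every element of $\Phi$ agrees with $K^\star$ on $\mathcal X_\theta$. So $\tilde x=x-x_\star$ satisfies

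$$\dot{\tilde x}=\big(A_\star+B(K-K')\big)\tilde x+B(K-K')x_\star+B(K'-K^\star)x_\perp.$$

The matrix $A_\star$ is Hurwitz, and $K-K'$ is bounded and tends to zero uniformly. The transition matrix is therefore bounded by $Ce^{-a(t-s)}$. With (8) and $|\tilde x(0)|\le C\delta$, this shows that $\tilde x$ is vanishing. So is

$$u-u_\star=K\tilde x+(K-K')x_\star.$$

The errors $\xi-\xi_\star$, $M-M_\star$ and $N-N_\star$ are then, successively, states of stable linear filters with vanishing inputs and initial values at most $C\delta$. They are vanishing too. Each step preserves exponential vanishing.

This proves UGAS in both theorems, and ULES whenever (11) holds. On $\mathcal A_\theta$ we have $x\in\mathcal X_\theta$ and $K\in\Phi$, so $u=K^\star x+v$. Under (C1), $\Phi=\{K^\star\}$. Finally, if $\theta$ is controllable then $\Pi=I$, and (C2) follows from Lemma 1 because $K^\star$ is Lipschitz on the compact set $\Sigma$. ∎

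#### 2) Proof of Theorem 3

Sufficiency is Theorem 2.

For the necessity of (C1), let $\theta'\sim\theta$ belong to $\Sigma$. Start both closed loops at a common point of their domains of attraction with $x=0$. By Lemma 1 and uniqueness, the two solutions coincide. This solution approaches both compact attractors, so they intersect. Hence $\mathcal L(\theta)\cap\mathcal L(\theta')\neq\emptyset$, which gives $K^\star(\theta)=K^\star(\theta')$.

Now suppose that $\Sigma$ is exponentially solvable and (C2) fails at $\theta$. Choose $\theta_k\in\Sigma$ with

$$|K^\star(\theta_k)-K^\star(\theta)|>k|\Gamma(\theta_k)-\Gamma(\theta)|.$$

The left side is bounded. Along a subsequence, therefore, $\theta_k\to\theta'\in\Sigma$ with $\theta'\sim\theta$.

Apply Lemma 6 to the attractor $\mathcal A$ of $\theta$. Let $z_k$ and $\bar z_k$ be the controller components of $p_k$ and of a nearest point in $\mathcal A$. For $|x|\le1$ and large $k$, local Lipschitz continuity gives

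$$|(K^\star(\theta_k)-K^\star(\theta))x|=|\pi(x,z_k,0)-\pi(x,\bar z_k,0)|\le C|\Gamma(\theta_k)-\Gamma(\theta)|.$$

This is a contradiction. ∎

#### 3) Proof of Theorem 4

Let $\theta$ be stabilizable and uncontrollable, with $B\ne0$. In orthonormal coordinates adapted to $\mathcal X_\theta$,

$$A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},$$

with $A_{22}$ Hurwitz. Every change of $A_{12}$ gives an admissible plant $\theta'\sim\theta$.

The block $P_{11}>0$ of $P^\star$ solves the Riccati equation for $(A_{11},B_1,Q_{11})$, so it does not depend on $A_{12}$. The off-diagonal block solves

$$(A_{11}-B_1R^{-1}B_1^\top P_{11})^\top P_{12}+P_{12}A_{22}+P_{11}A_{12}+Q_{12}=0. \tag{13}$$

Both coefficients of $P_{12}$ are Hurwitz, so $A_{12}\mapsto P_{12}$ is an affine bijection. The second block of the gain, $-R^{-1}B_1^\top P_{12}$, is thus a nonconstant affine function of $A_{12}$.

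It follows that (C1) fails in every neighborhood of $\theta$. Together with Theorems 1 and 3, this proves part 1.

For part 2, suppose a compact asymptotically stable set $\mathcal A$ exists for $\theta$. Take any $\theta'$ obtained by changing $A_{12}$. Controllable plants are dense, so choose controllable $\theta_k\to\theta'$. Lemma 6 and compactness of $\mathcal A$ give a point of $\mathcal A$ whose controller state satisfies $\pi(x,z,0)=K^\star(\theta')x$ for all $x$. By continuity of $\pi$, the gains $K^\star(\theta')$ are then bounded independently of $A_{12}$. This is impossible for a nonconstant affine function. ∎

## VI. Example: Three Families of Second-Order Plants

Take $Q=I$, $R=1$, and

$$A=\begin{bmatrix}-1&a\\0&-1\end{bmatrix},\quad B=\begin{bmatrix}1\\b\end{bmatrix},\quad\text{so that}\quad\Gamma=\begin{bmatrix}1&ab-1&1-2ab\\b&-b&b\end{bmatrix}.$$

All these plants are admissible, and they are controllable exactly when $ab\ne0$. For $b=0$, equation (13) gives $K^\star=-[\kappa\ \ \kappa^2a]$ with $\kappa=\sqrt2-1$. Let $s$ range over $[0,1]$.

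- The family $(a,b)=(s,0)$ is **not solvable**, since $\Gamma$ is constant and $K^\star$ is not. Theorem 2 still provides a UGAS set on which $u=K^\star x+v$.
- The family $(a,b)=(s,s^3)$ is **solvable, but not exponentially solvable**. Here $\Gamma$ determines $s$, but near $s=0$ the gain changes at order $s$ while $\Gamma$ changes at order $s^3$.
- The family $(a,b)=(s,s)$ is **exponentially solvable**, although it contains an uncontrollable plant, because $s$ is an entry of $\Gamma$.

## VII. Conclusions

For controllable plants with detectable cost, robustly stable on-policy LQR can be achieved globally with no model information beyond the dimensions and no separation of gains. For compact admissible families, (C1) and (C2) decide solvability and exponential solvability.

We do not characterize all noncompact families that contain uncontrollable plants. Our constants depend on the plant and the probe, so transients may be large. Critic (7) requires a minimization over $\Sigma$, and we make no claim about its computational cost.

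## VIII. Appendix

*Proof of Lemma 1.* Let $\Delta_j=A'^jB'-A^jB$. Then

$$\Delta_0=B'-B,\qquad\Delta_{j+1}=A'\Delta_j+(A'-A)A^jB,\quad 0\le j<n.$$

The columns of $B,\dots,A^{n-1}B$ span $\mathcal X_\theta$. Reading the recursion in both directions gives the two inequalities.

If $\theta'\sim\theta$, then $B'=B$ and $A'=A$ on the invariant subspace $\mathcal X_\theta$. The reachable subspaces and the responses from them therefore coincide. So do the optimal inputs from each $x(0)\in\mathcal X_\theta$. Evaluating these continuous inputs at $t=0$ proves the last claim. ∎

*Proof of Lemma 2.* Write $\eta=[\eta_1\ \eta_2]$, $A_K=A+BK$, $\chi(s)=\det(sI-A_K)$ and $D=d/dt$. On $\mathcal I$ the signals $x,u,\xi$ are smooth, and

$$(D+\lambda)\chi(D)\,\eta\xi=q(D)v,\qquad q(s)=(\eta_1+\eta_2K)\operatorname{adj}(sI-A_K)B+\eta_2\chi(s). \tag{14}$$

The row polynomial $q$ has degree at most $n$. Let $|q|$ be the norm of its coefficients.

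We first bound $|q|$. Fix a nonzero smooth function $b\ge0$ supported in $(0,\tau)$, and translate it to $\mathcal I$. If $q(D)v$ vanishes on an interval, each $q_i$ vanishes at the $2r\ge n+1$ points $\pm\mathrm i\omega_{il}$, so $q=0$. By compactness of the set of phases and of the unit sphere of polynomials,

$$\int_{\mathcal I}b\,|q(D)v|^2dt\ge c|q|^2.$$

Multiply (14) by $b\,q(D)v$ and integrate by parts. There are no boundary terms, and the coefficients of $\chi$ are at most $C(1+|K|)^n$. Hence

$$|q|\le C(1+|K|)^n\,\|\eta\xi\|_{L^2(\mathcal I)}. \tag{15}$$

We next bound $|\eta\Pi|$. Let $W(s)=\eta_1(sI-A)^{-1}B+\eta_2$. The resolvent identity gives $q/\chi=W\,(I+K(sI-A_K)^{-1}B)$, or equivalently

$$W(s)=\frac{q(s)}{\chi(s)}\big(I-K(sI-A)^{-1}B\big). \tag{16}$$

Fix $2n+1$ real points outside the spectrum of $A$, at mutual distance at least 2. Each root of the monic polynomial $\chi$ is at distance less than 1 from at most one of them. So $|\chi|\ge1$ at some $n+1$ of the points, and there (16) gives $|W|\le C(1+|K|)|q|$.

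The polynomial $\det(sI-A)W(s)$ has degree at most $n$. Thus $W$ vanishes at $n+1$ of the points exactly when $W\equiv0$, that is, when $\eta\Pi=0$. The maximum of $|W|$ over any $n+1$ of the points is therefore a seminorm in $\eta$ equivalent to $|\eta\Pi|$. There are finitely many such subsets, so

$$|\eta\Pi|\le C(1+|K|)|q|$$

with $C$ independent of $K$. Combine this with (15). ∎

*Proof of Lemma 3.* If $\rho=\infty$, then $\Pi=I$ and the claim is immediate. Otherwise put

$$\kappa=\rho-|\theta|>0,\qquad e=|(\hat\theta-\theta)\Pi|+[|\hat\theta|-\rho]_+,\qquad\bar\theta=\hat\theta-(\hat\theta-\theta)\Pi.$$

Then $(\bar\theta-\theta)\Pi=0$, $|\bar\theta-\hat\theta|\le e$ and $|\bar\theta|\le\rho+e$. The point $(e\theta+\kappa\bar\theta)/(e+\kappa)$ has norm at most $\rho$, so it lies in $\mathcal C$. Its distance from $\bar\theta$ is at most $e(2\rho+e)/(e+\kappa)\le2\rho e/\kappa$. ∎

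*Proof of Lemma 4.* Write $h(\nu)=h(\Gamma(\theta),K,\nu)$. Restrict the minimum defining $h$ to $\theta'\sim\theta$. Since $K'$ is a convex combination of the corresponding gains,

$$0\le h(\nu)\le[\langle\nu,K-K'\rangle]_+.$$

Consequently,

$$\langle K-K',F_0(K)\rangle=-\int h(\nu)\langle\nu,K-K'\rangle\,d\nu\le-\int h(\nu)^2d\nu.$$

For $K\notin\Phi$, let $\nu_0=(K-K')/|K-K'|$. In the expression minimized in $h(\nu_0)$, the first term is positive if $\theta'\not\sim\theta$. The second is at least $|K-K'|$ if $\theta'\sim\theta$. Compactness of $\Sigma$ gives $h(\nu_0)>0$, and continuity of $h$ gives (10).

Under (C2), every $\theta'\in\Sigma$ satisfies

$$[\langle\nu,K-K^\star(\theta)\rangle]_+\le[\langle\nu,K-K^\star(\theta')\rangle]_++L|\Gamma(\theta')-\Gamma(\theta)|.$$

Thus $h(\nu)\ge[\langle\nu,K-K^\star\rangle]_+/L$, and $\int h^2d\nu\ge|K-K^\star|^2/(2mnL^2)$. ∎

*Proof of Lemma 5.* Let $\beta$ be a $\mathcal{KL}$ bound for the unperturbed system. Compare $\zeta$ with the unperturbed solution through $\zeta(t)$. For any $T_1>0$, Gronwall's inequality gives

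$$|\zeta(t+s)|_{\mathcal S}\le\beta(|\zeta(t)|_{\mathcal S},s)+C_{T_1}\delta e^{-at},\qquad0\le s\le T_1.$$

Taking $s=T_1$ large and then $t$ large proves uniform convergence.

Under UGAS and ULES, we may take $\beta(\varrho,s)=C\varrho e^{-cs}$ on the compact set. Choose $T_1$ with $Ce^{-cT_1}\le1/2$ and iterate. ∎

*Proof of Lemma 6.* Along a solution in $\mathcal A$ we have $x_\perp\to0$. So $\mathcal A$ contains a point $p_0$ with $x\in\mathcal X_\theta$.

Let $\beta$ be a $\mathcal{KL}$ bound for the loop with $\theta$, valid for $|p(0)|_{\mathcal A}\le r_0$, where $0<r_0\le1$. Let $\mathcal N$ be the compact set of states with $|p|_{\mathcal A}\le\beta(r_0,0)+1$, and let $\Lambda$ be a Lipschitz constant of that loop on $\mathcal N$. Put $e_k=|(\theta_k-\theta)\Pi|$. By Lemma 1,

$$e_k\le C|\Gamma(\theta_k)-\Gamma(\theta)|\to0.$$

Consider the solution $p^k$ of the loop with $\theta_k$ starting at $p_0$. Let the columns of $U$ be an orthonormal basis of $\mathcal X_\theta^\perp$; if this space is trivial, the next equation is void. Since $U^\top\theta\Pi=0$,

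$$\tfrac{d}{dt}U^\top x=(U^\top A_kU)\,U^\top x+U^\top(\theta_k-\theta)\Pi\begin{bmatrix}x\\u\end{bmatrix},\qquad U^\top x(0)=0.$$

The matrices $U^\top A_kU$ converge to $U^\top A'U$. This limit is Hurwitz, because $\theta'$ is stabilizable and has reachable subspace $\mathcal X_\theta$. So, for large $k$ and as long as $p^k$ stays in $\mathcal N$, we have $|x_\perp|\le Ce_k$. During that time, $p^k$ solves the loop with $\theta$ under the additive disturbance

$$(\theta_k-\theta)\Pi\begin{bmatrix}x\\u\end{bmatrix}+(A_k-A)x_\perp.$$

Its norm is at most $C_1e_k$, with $C_1$ independent of $k$ and $t$.

Given $\varepsilon\in(0,r_0]$, choose $T_1>0$ with $\beta(\varepsilon,T_1)\le\varepsilon/2$, and suppose that

$$C_1e_kT_1e^{\Lambda T_1}\le\varepsilon/2. \tag{17}$$

Apply Gronwall's inequality inductively on the intervals $[jT_1,(j+1)T_1]$. It gives $|p^k(jT_1)|_{\mathcal A}\le\varepsilon$ for all $j$, and

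$$|p^k(t)|_{\mathcal A}\le\beta(\varepsilon,0)+\varepsilon/2<\beta(r_0,0)+1$$

in between. In particular, $p^k$ never leaves $\mathcal N$.

The solution $p^k$ also converges to the compact attractor $\mathcal A_k\subset\mathcal W\times\mathbb R^n\times\mathcal L(\theta_k)$. Let $p_k$ be a point of $\mathcal A_k$ nearest to $\mathcal A$. Then (17) implies $|p_k|_{\mathcal A}\le\varepsilon$. Since (17) holds for all large $k$, we obtain $|p_k|_{\mathcal A}\to0$.

If $\mathcal A$ is ULES, $T_1$ can be chosen independently of $\varepsilon$. Then (17) gives $|p_k|_{\mathcal A}\le2C_1T_1e^{\Lambda T_1}e_k$ for large $k$. ∎
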